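# Classical Grasp Quality: A Short Proof of Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the theorem of Pokorny and Kragic that the $L^1$ grasp quality $Q$ and its signed version $q$ are Lipschitz continuous. As in their theorem, the number of contacts and the friction coefficient $\mu$ are fixed, and all contacts lie within distance $r$ of the centre of mass. We write the friction forces with unit normal component as $n+t\times n$, where $t$ ranges over a ball that does not depend on the normal $n$. Each force is then linear in $n$, and the Lipschitz bound follows by subtracting two wrenches. No tangent frame or closed formula for a support function is needed. The same argument lowers the constant from $(1+\mu)(1+r)$ to $\sqrt{(1+\mu^2)(1+r^2)}$ and replaces the sum over contacts by a maximum.**

## I. INTRODUCTION

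A robot never realizes planned contact points and normals exactly, so it matters how much quality a grasp can lose when its contacts move. For the $L^1$ quality measure $Q$ of Ferrari and Canny [1] with exact Coulomb friction cones, Pokorny and Kragic [2, Theorem 3.6] answered this question with an explicit Lipschitz constant. Their bound turns one stable grasp into a certified neighbourhood of stable grasps.

The difficulty in proving such a bound is that the set of admissible forces moves with the normal. Two grasps therefore give optimization problems over different sets. The proof in [2] solves the inner problem in closed form and then estimates the resulting nonlinear expression. We instead parametrize all friction discs by one fixed ball. The two problems then have the same domain and can be compared without solving either. The contributions are these:

- We prove all of [2, Theorem 3.6] from a two-line lemma and one identity, obtaining a smaller constant under the same assumptions.
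- We observe that the same proof gives polyhedral approximations of $q$ which obey the same Lipschitz bound.
- We show by an example that, for two or more contacts, our bound for $q$ in terms of the maximum over contacts cannot be improved by a constant factor.

Section II fixes notation and discusses earlier work. Section III contains the proof and two consequences, Section IV gives the example, and Section V concludes.

## II. BACKGROUND AND RELATED WORK

We use the setting of [2]. Fix a friction coefficient $\mu>0$ and a number of contacts $m\geqslant 1$. A grasp

$$g=(c_1,\ldots,c_m,n_1,\ldots,n_m,z)$$

consists of contact points $c_i\in\mathbb{R}^3$, inward unit normals $n_i\in\mathbb{S}^2$ and a centre of mass $z\in\mathbb{R}^3$. We put $p_i=c_i-z$. All norms are Euclidean, and $\mathbb{B}(r)=\{x\in\mathbb{R}^3:\|x\|\leqslant r\}$.

The forces in the Coulomb cone at $n$ with normal component one form the disc

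$$D(n)=\{n+s:\ \langle s,n\rangle=0,\ \|s\|\leqslant\mu\},$$

which is the convex hull of its boundary circle $C(n)$. A force $f$ applied at relative position $p$ has wrench $w_p(f)=(f,\,p\times f)\in\mathbb{R}^6$. We set

$$W_i(g)=w_{p_i}(C(n_i)),\qquad S(g)=\mathrm{Conv}\big(W_1(g)\cup\ldots\cup W_m(g)\big).$$

### Exact $L^1$ grasp quality: $q$ and $Q$

If $0\in S(g)$, the signed quality $q(g)$ is the largest radius of a closed ball centred at $0$ and contained in $S(g)$. Otherwise it is minus the distance from $0$ to $S(g)$. The Ferrari–Canny quality is $Q(g)=\max(0,q(g))$.

Let $h_K(u)=\max_{x\in K}\langle u,x\rangle$ denote the support function of a nonempty compact set $K$. The works [2], [3] start from the standard formula

$$q(g)=\min_{\|u\|=1}h_{S(g)}(u). \tag{1}$$

For completeness we recall why it holds. By the separating hyperplane theorem, a point $x$ lies in a compact convex set $K$ exactly when $\langle u,x\rangle\leqslant h_K(u)$ for all unit $u$. Let $\lambda$ be the minimum in (1), and let $B\subset\mathbb{R}^6$ be the closed ball of radius $\rho\geqslant0$ about $0$. Then $B\subseteq S(g)$ exactly when $\rho\leqslant\lambda$, and $0\in S(g)+B$ exactly when $\rho\geqslant-\lambda$. These equivalences give (1) in the two cases.

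### Earlier continuity results

The closest work is [2], which contains the only earlier proof of the theorem that we know. It passes to the adjoint of $w_p$ and establishes a closed formula for $h_{W_i(g)}$ in [2, Lemma 3.5], by comparison with a coordinate computation of Zheng and Qian [3]. It then estimates the two terms of that formula separately. Finally, it uses the fact that a common Lipschitz bound survives maxima and minima. We keep this last step, which is standard in convex geometry (see [4] on support functions and Hausdorff distance), and replace the others.

Pokorny, Hang and Kragic [5] bounded the variation of a polyhedral version of $Q$ experimentally. Li, Culbertson and Ames [6] relate grasp quality to the perturbations of the basis wrenches that a grasp tolerates. Enwerem, Baras and Calin Belta [7] use the affine dependence of the primitive wrenches on $\mu$ when the contact geometry is fixed. Our proof uses linear dependence on the normal instead. It borrows the classical fact that the infinitesimal rotations $n\mapsto t\times n$ span every tangent plane of the sphere.

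## III. THEORETICAL CONTRIBUTIONS

### A linear description of the friction disc

For $t\in\mathbb{R}^3$, define the linear map $A_t x=x+t\times x$ on $\mathbb{R}^3$.

**Lemma 3.1.** *For every $n\in\mathbb{S}^2$, we have $D(n)=\{A_t n:\ t\in\mathbb{B}(\mu)\}$.*

*Proof.* The vector $t\times n$ is orthogonal to $n$ and has norm at most $\|t\|$. Conversely, if $s$ is orthogonal to $n$, then $t=n\times s$ satisfies $\|t\|=\|s\|$ and $t\times n=s$. $\square$

### Properties of $q$ and $Q$

For $r>0$, let $X$ be the set of grasps with $m$ contacts such that $p_i\in\mathbb{B}(r)$ for all $i$. The distance used in [2] is

$$d(g,g')=\sum_i\|p_i-p_i'\|+\sum_i\|n_i-n_i'\|.$$

The following statement contains [2, Theorem 3.6].

**Theorem 3.2.** *For every grasp $g$, the function $h_{S(g)}$ is convex on $\mathbb{R}^6$ and*

$$q(g)=\min_{\|u\|=1}h_{S(g)}(u)=\min_{\|u\|=1}\ \max_{i=1,\ldots,m}h_{W_i(g)}(u).$$

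*A common translation of the contact points and the centre of mass leaves $q$ unchanged. For $g,g'\in X$, both $|q(g)-q(g')|$ and $|Q(g)-Q(g')|$ are at most*

$$\delta=\sqrt{1+\mu^2}\ \max_i\Big(\sqrt{1+r^2}\,\|n_i-n_i'\|+\|p_i-p_i'\|\Big). \tag{2}$$

*In particular, $q$ and $Q$ are Lipschitz on $X$ with respect to $d$, with constant*

$$L_0=\sqrt{(1+\mu^2)(1+r^2)}\leqslant(1+\mu)(1+r).$$

*Proof.* A linear function has the same maximum on a compact set and on its convex hull. Hence $h_{S(g)}=\max_i h_{W_i(g)}$, which together with (1) gives the stated formula. As a maximum of linear functions, $h_{S(g)}$ is convex. A common translation changes no $p_i$ or $n_i$, and so does not change $q$.

Since $\mathrm{Conv}(W_i(g))=w_{p_i}(D(n_i))$, Lemma 3.1 gives

$$q(g)=\min_{\|u\|=1}\ \max_{i,\ t\in\mathbb{B}(\mu)}\ \big\langle u,\ w_{p_i}(A_t n_i)\big\rangle, \tag{3}$$

where the ranges of $u$, $i$ and $t$ do not depend on $g$. By linearity,

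$$w_{p_i}(A_t n_i)-w_{p_i'}(A_t n_i')=w_{p_i}\big(A_t(n_i-n_i')\big)+\big(0,\ (p_i-p_i')\times A_t n_i'\big). \tag{4}$$

For $t\in\mathbb{B}(\mu)$, $p\in\mathbb{B}(r)$ and $x\in\mathbb{R}^3$, Pythagoras' theorem gives

$$\begin{aligned}\|A_t x\|^2&=\|x\|^2+\|t\times x\|^2\leqslant(1+\mu^2)\|x\|^2,\\ \|w_p(x)\|^2&=\|x\|^2+\|p\times x\|^2\leqslant(1+r^2)\|x\|^2.\end{aligned}$$

The two terms on the right of (4) thus have norms at most $L_0\|n_i-n_i'\|$ and $\sqrt{1+\mu^2}\,\|p_i-p_i'\|$. So every inner product in (3) changes by at most $\delta$ when $g$ is replaced by $g'$. The same then holds for their maximum over $(i,t)$, for the minimum $q$ of these maxima, and for $Q=\max(0,q)$. Finally, $\delta\leqslant L_0\,d(g,g')$. $\square$

This completes the proof of the theorem. Nothing below is needed for it.

### Two consequences

First, the closed formula of [2, Lemma 3.5], which we did not use, follows at once from Lemma 3.1. For $n\in\mathbb{S}^2$ and $v\in\mathbb{R}^3$,

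$$\max_{f\in C(n)}\langle f,v\rangle=\langle n,v\rangle+\max_{t\in\mathbb{B}(\mu)}\langle t,n\times v\rangle=\langle n,v\rangle+\mu\|n\times v\|. \tag{5}$$

Second, one may discretize the ball in place of the discs. For a finite nonempty set $T\subset\mathbb{B}(\mu)$, define a polytope and its signed quality by

$$S_T(g)=\mathrm{Conv}\{w_{p_i}(A_t n_i):\ 1\leqslant i\leqslant m,\ t\in T\},\qquad q_T(g)=\min_{\|u\|=1}h_{S_T(g)}(u).$$

**Corollary 3.3.** *For $g,g'\in X$, we have $|q_T(g)-q_T(g')|\leqslant\delta$, with $\delta$ as in (2). If every point of $\mathbb{B}(\mu)$ lies within distance $\eta$ of $\mathrm{Conv}(T)$, then*

$$0\leqslant q(g)-q_T(g)\leqslant\eta\sqrt{1+r^2}\qquad\text{for all } g\in X.$$

*Proof.* For the first claim, restrict $t$ to $T$ in (3) and apply the same bound on (4). Lemma 3.1 gives $S_T(g)\subseteq S(g)$, so $q_T\leqslant q$. Given $t\in\mathbb{B}(\mu)$, choose $t'\in\mathrm{Conv}(T)$ with $\|t-t'\|\leqslant\eta$. The wrench $w_{p_i}(A_{t'}n_i)$ is affine in $t'$ and hence lies in $S_T(g)$. It differs from $w_{p_i}(A_t n_i)$ by $w_{p_i}((t-t')\times n_i)$, which has norm at most $\eta\sqrt{1+r^2}$. The upper bound now follows from (3). $\square$

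By the hairy ball theorem, no point of $C(n)$ can be selected continuously for all $n\in\mathbb{S}^2$ [2, Theorem 3.3]. Corollary 3.3 is consistent with this, because the generators $A_t n$ may enter the interior of the disc. The obstruction therefore does not rule out all continuous polyhedral approximations.

## IV. EXAMPLES

### Size of the constant

For the values $\mu=1$ and $r=2$ used in the experiments of [2], the Lipschitz constant drops from $6$ to $\sqrt{10}\approx3.16$. If all $m$ contacts are perturbed by equal amounts, the maximum in (2) gains a further factor of $m$ over the sum.

### Sharpness of the bound for $q$

**Lemma 4.1.** *Let $m\geqslant2$, $\mu,r>0$ and $\kappa<1$. There are $g,g'\in X$ with $|q(g)-q(g')|>\kappa\delta$, where $\delta$ is given by (2).*

*Proof.* Let $e_1,e_2,e_3$ be the standard basis, $\alpha=\arctan\mu$ and $0\leqslant\varepsilon<\frac{\pi}{2}-\alpha$. Define $g_\varepsilon$ by taking $z=0$, all contacts at $p=re_3$, and

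$$n_i=\big(-\sin(\alpha+\varepsilon),\ \pm\cos(\alpha+\varepsilon),\ 0\big),$$

with the plus sign for $i=1$ and the minus sign otherwise.

At $\varepsilon=0$, the forces $e_2/\cos\alpha$ and $-e_2/\cos\alpha$ lie in $C(n_1)$ and $C(n_2)$ respectively. Their wrenches are opposite, so $0\in S(g_0)$ and $q(g_0)\geqslant0$.

The unit vector $u=w_p(e_1)/\sqrt{1+r^2}$ satisfies $\langle u,w_p(f)\rangle=\sqrt{1+r^2}\,\langle f,e_1\rangle$ for all $f$. By (1) and (5),

$$q(g_\varepsilon)\leqslant\sqrt{1+r^2}\,\big(-\sin(\alpha+\varepsilon)+\mu\cos(\alpha+\varepsilon)\big)=-L_0\sin\varepsilon.$$

For the pair $g_0,g_\varepsilon$ we have $\delta=2L_0\sin(\varepsilon/2)$. Hence $q(g_0)-q(g_\varepsilon)\geqslant\delta\cos(\varepsilon/2)$, and any sufficiently small $\varepsilon>0$ gives the claim. $\square$

The set $X$ allows coincident contacts. Since $q$ and $\delta$ are continuous, the strict inequality also persists when the contacts are moved slightly apart within $\mathbb{B}(r)$. We do not claim optimality for $Q$, or for the summed distance $d$.

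## V. CONCLUSION

Writing the friction disc as $\{n+t\times n:\|t\|\leqslant\mu\}$ expresses grasp quality as a minimum of maxima over sets that do not depend on the grasp. The Lipschitz theorem of Pokorny and Kragic then reduces to the identity (4). Under their assumptions of a fixed friction coefficient and a fixed number of contacts at bounded distance from the centre of mass, this also gives a smaller constant and Lipschitz continuous polyhedral approximations. We have not studied the computational cost of these approximations.

## REFERENCES

[1] C. Ferrari and J. Canny, "Planning optimal grasps," in *IEEE ICRA*, 1992, pp. 2290–2295.

[2] F. T. Pokorny and D. Kragic, "Classical grasp quality evaluation: New algorithms and theory," in *IEEE/RSJ IROS*, 2013.

[3] Y. Zheng and W.-H. Qian, "Improving grasp quality evaluation," *Robotics and Autonomous Systems*, vol. 57, no. 6–7, pp. 665–673, 2009.

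[4] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[5] F. T. Pokorny, K. Hang, and D. Kragic, "Grasp moduli spaces," in *Robotics: Science and Systems*, 2013.

[6] A. H. Li, P. Culbertson, and A. D. Ames, "Toward an analytic theory of intrinsic robustness for dexterous grasping," in *IEEE/RSJ IROS*, 2024.

[7] C. Enwerem, J. S. Baras, and C. Belta, "FIRMGrasp: A friction-informed risk margin for robust grasp synthesis," arXiv:2607.25049, 2026.
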